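# How Classifiers Transfer a Hidden Symmetry to Unseen Classes: The Exact Retrieval Exponent in a Two-Layer Model

Claude

*Autonomous unpublished manuscript*

## Abstract

The features of a classifier can identify classes that were absent from training. One-step analyses attribute this to similarity between training and unseen class means. We prove that transfer can be strong when all these similarities are zero, and we determine its extent.

In our model, a class is the orbit of a Gaussian template in $\mathbb R^d$ under an unknown translation group of odd order. It is observed in unit Gaussian noise, with signal amplitude between $d^{-o(1)}$ and $(\log d)^{-7}$. A fully connected two-layer ReLU network is trained on $K\sim\kappa\log d$ classes by polynomially many steps of online SGD. It has width proportional to $d$, unit-norm neurons, and a small fixed head of random signs.

Nearest-neighbor retrieval among $M$ unseen classes, with one example of each, succeeds if $\log M\le d^{\gamma(\kappa)-\delta}$ and fails if $\log M\ge d^{\gamma(\kappa)+\delta}$, for every $\delta>0$. The exponent $\gamma(\kappa)$ is $\kappa$ times an explicit Jensen–Shannon divergence, and it tends to $1$ as $\kappa$ grows. Thus $O(\delta^{-1}\log d)$ training classes suffice for $\exp(d^{1-\delta})$ unseen classes. Before training, the features are at chance even for two.

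## 1. Introduction

A common way to build a retrieval system is to train a classifier, remove its head, and compare new inputs by the distance between their hidden features (Zhai & Wu, 2019; An et al., 2023). The system is evaluated on classes it has never seen. The usual measure is *recall@1*, the probability that the nearest neighbor of a query belongs to the query's class.

Our starting point is the analysis of this procedure by Anonymous (n.d.); see also Yoo et al. (2026). They decompose the features after one gradient step into a random part and *spikes* built from differences $\beta$ of training class means. The effect of the spikes on an unseen class with mean $\mu$ is governed by the *train-unseen similarity* $\beta^\top\mu$. Their theory concerns two averages, cohesion and separability, while recall@1 is studied in experiments.

In this picture, $K$ training classes supply at most $K-1$ learned directions. But classes can share something other than directions between their means. They can share the transformations, such as changes of position, that leave a label unchanged. This leads to our question:

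> Can a classifier transfer when **every train-unseen similarity is zero**, and **how many unseen classes** can it then tell apart?

We answer it for classes that are noisy orbits of a translation group, under the assumptions of section 2. The main restrictions are a weak signal per coordinate and a small fixed head. All class means vanish, and the network is given no information about the group.

Training moves almost every neuron close to one Fourier plane of the hidden group (section 3). The neuron's head weights select the plane, and the number of planes selected is exponential in $K$. The number of retrievable classes is in turn exponential in the number of planes, up to a factor $d^{o(1)}$ in the exponent (section 4).

Under these assumptions, our contributions are as follows:

- **The exact retrieval exponent.** With $K\sim\kappa\log d$ classes and width $d^{\nu+o(1)}$, recall@1 passes from $1$ to $0$ at $\log M=d^{\min\{\gamma(\kappa),\nu\}+o(1)}$ (Theorem 4.2).
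- **A description of the trained neurons.** It holds at finite width, for single-sample SGD from random initialization, with cross-entropy or squared loss (Theorem 3.5).
- **A separation from untrained features.** Every rotation-invariant random feature map is asymptotically no better than chance (Proposition 4.3). The trained network also solves its own classification task (Proposition 4.4).

### 1.1. Related Works

**Metric Learning and Open Set Clustering.** Galanti et al. (2022) explain few-shot transfer by showing that neural collapse generalizes to new classes. Their bounds depend on properties of the trained features. We derive the features from the training algorithm and prove both success and failure. Willems et al. (2003) determined the capacity of identification when the data law is known. Here the rule is restricted to nearest neighbors in learned features.

**Feature Learning in Two-Layer Networks.** Ba et al. (2022) and Moniri et al. (2024) analyze the low-rank change produced by one gradient step, which is the basis of the spike picture. Ricci et al. (2026) study how SGD recovers a planted Fourier signal in a binary task. Waber et al. (2026) study weight tying and augmentation for a known group. These works concern performance on the training task.

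**Learning Symmetries.** Zhou et al. (2022) asked empirically whether invariances transfer between classes. Perin & Deny (2025) give a largely negative answer in the kernel regime and conclude that conventional networks lack a mechanism for learning symmetries. Our results exhibit such a mechanism outside that regime.

Several ingredients have precedents. Anselmi et al. (2016) construct invariant features for new objects by storing and pooling orbits of unrelated templates. Marchetti et al. (2024) show that certain networks must have Fourier weights if they are invariant. Fourier features also emerge in networks trained to multiply group elements (Morwani et al., 2024; He et al., 2026). Hyvärinen & Morioka (2016) identify latent components by classifying segments in which their distributions differ. Our data model is heterogeneous multi-reference alignment (Perry et al., 2019) in an unknown basis. None of these works determines how many unseen classes the features of a trained classifier can retrieve.

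## 2. Problem Statement

**Notations.** We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. Limits are taken as $d\to\infty$, and "w.h.p." means with probability $1-o(1)$. Constants $c,C>0$ do not depend on $d$. Inequalities are asserted for large $d$.

**Hidden Symmetry.** Let $G=\mathbb Z_{n_1}\times\dots\times\mathbb Z_{n_r}$, with $r$ fixed, all $n_i$ odd, and $|G|=d+1$. It acts by translation on the real mean-zero functions on $G$. For $r=2$, these are cyclic shifts of mean-subtracted images. We identify this space with $\mathbb R^d$ by an arbitrary isometry, unknown to the learner.

Choose one character $\chi_j=e^{\mathrm i\varphi_j}$ from each nontrivial conjugate pair, $j\in[d/2]$. Then $\mathbb R^d$ is an orthogonal sum of *Fourier planes* with projectors $P_j$, and $g$ rotates plane $j$ by the angle $\varphi_j(g)$.

**Training Data.** The class with template $t$ is the law of
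$$x=s\,gt+z,\qquad g\sim\mathrm{Unif}(G),\quad z\sim\mathcal N(0,\mathrm{Id}).$$
The training templates $t_1,\dots,t_K$ are i.i.d. $\mathcal N(0,\mathrm{Id})$. Their powers $p_{jk}=|P_jt_k|^2/2$ are i.i.d. $\mathrm{Exp}(1)$, and we put $p_j=(p_{jk})_{k\le K}$. Orthogonality of characters gives
$$\mathbb E_g[gt_k]=0,\qquad \mathbb E_g[(gt_k)(gt_k)^\top]=\sum_jp_{jk}P_j.\tag{1}$$
Every class has mean zero, so every train-unseen similarity is zero.

**Network Structure.** The features and the output are
$$F(x)=(\sigma(w_i^\top x))_{i\le N},\qquad f(x)=\alpha\sum_{i=1}^Na_i\,\sigma(w_i^\top x)\in\mathbb R^K.$$
The $w_i$ start independent and uniform on the unit sphere. The heads $a_i$ are independent and uniform among the vectors in $\{\pm1\}^K$ with zero sum, where $K$ is even. They are not trained.

**Optimization Problem.** Each step draws a uniform label $y$ and a fresh sample $x$ of class $y$, and updates every neuron by
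$$w_i\leftarrow\frac{w_i-\eta\nabla_{w_i}\ell(f(x),y)}{|w_i-\eta\nabla_{w_i}\ell(f(x),y)|}.$$
The loss $\ell$ is softmax cross-entropy or half the squared distance to the one-hot label. The following assumptions apply throughout.

**Assumption 2.1** (Activation Function). The function $\sigma$ is fixed and Lipschitz. Its Hermite coefficients $c_n=\mathbb E[\sigma(Z)H_n(Z)]/n!$, where $Z\sim\mathcal N(0,1)$, satisfy $c_2>0$. ReLU and shifted ReLU qualify.

**Assumption 2.2** (Regime). For constants $\kappa,\nu\in(0,\infty)$,
$$\frac K{\log d}\to\kappa,\qquad\frac{\log N}{\log d}\to\nu,\qquad d^{-o(1)}\le s\le(\log d)^{-7}.$$

**Assumption 2.3** (Schedule). Put $\tau=s^{1/4}$ and $h=2c_2s^2\alpha\eta/K$. For a constant $A\ge10$, we have $0<h\le d^{-70A}$ and $0<\alpha N\le d^{-70A}$. The number of steps is the integer $T/h$, where $T=A\tau^{-1}\log d$.

A polynomial number of samples meets this schedule. Although $s$ is small, the total signal energy $s^2d$ is $d^{1-o(1)}$.

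## 3. Feature Decomposition

We first split the mean gradient into a linear part and a remainder. We then describe the weights that SGD reaches.

**Gradient Decomposition.** The smoothed activation $\tilde\sigma(u)=\mathbb E\sigma(u+Z)=\sum_nc_nu^n$ is entire, and its first three derivatives are bounded on $\mathbb R$. Put
$$\psi(u)=\frac{\tilde\sigma'(u)-c_1-2c_2u}{2c_2}.$$
The power series of $\psi$ starts at degree two and has bounded coefficients. Also $|\psi'(u)|\le C\min(|u|,1)$. For a head $a$, define
$$\lambda_j=a^\top p_j,\qquad H=\sum_j\lambda_jP_j,\qquad e(w)=\frac1s\sum_ka_k\,\mathbb E_g[\psi(s\,w^\top gt_k)\,gt_k].$$
For a unit vector $w$, integrating over $z$ and using (1) gives
$$\mathbb E[a_y\sigma'(w^\top x)x]=\frac{2c_2s^2}{K}\big(Hw+e(w)\big)+(\text{a multiple of }w).\tag{2}$$
Extend $e$ homogeneously by $\bar e(u)=|u|e(u/|u|)$ and $\bar e(0)=0$.

**Definition 3.1** (Harmonics). For a set $S$ of planes, let $|\chi|_S$ be the least value of $\sum_{j\in S}|l_j|$ over integer representations $\chi=\prod_{j\in S}\chi_j^{l_j}$. Let $U_S$ be the sum of the planes $j$ for which $\chi_j$ has such a representation. For $u\in U_S$, put
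$$\|u\|_S=\sum_j2^{|\chi_j|_S}|P_ju|,$$
where the sum runs over the planes of $U_S$.

**Theorem 3.2** (Approximation of Gradient). *There are a constant $C_0\ge1$ and an event $\mathcal E$ for the templates, of probability $1-o(1)$, on which $\max p_{jk}\le2\log d$ and the following hold for every head.*

1. *The map $\bar e$ is $C_0$-Lipschitz.*
2. *If $\Pi$ projects onto at most $m=\lceil1/\tau\rceil$ planes, then $\Pi\bar e$ is $\tau^2$-Lipschitz.*
3. *The map $\bar e$ preserves every $U_S$. If $u\in U_S$ and $\|u\|_S\le10|u|$, then $\|\bar e(u)\|_S\le\tau^2|u|$.*

The proof is in Appendix B. The first bound is only of constant order, so the remainder cannot simply be discarded.

**Feature Decomposition.** Order the values $\lambda_j$ as $\lambda_{(1)}\ge\lambda_{(2)}\ge\cdots$.

**Definition 3.3** (Regular Head). A head is *regular* if $\lambda_{(20)}-\lambda_{(m+1)}\ge4C_0$ and $\lambda_{(l)}-\lambda_{(l+1)}\ge\tau$ for some $l\le20$. For the least such $l$, let $S(a)$ be the set of the top $l$ planes. A regular head is *simple* if $l=1$.

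**Lemma 3.4.** *A head is regular with probability $1-O(s^5)$ and simple with probability $1-O(\tau)$.*

**Theorem 3.5** (Decomposition of Trained Weights). *Condition on the heads and on templates in $\mathcal E$. Suppose $a_i$ is regular, and put $S=S(a_i)$. With probability at least $1-4/d$, the trained weight $w_i$ is within $1/d$ of a unit vector $\bar w_i\in U_S$ with*
$$\Big\|\sum_{j\notin S}P_j\bar w_i\Big\|_S\le4\tau.\tag{3}$$

Call a neuron *good* if its head is regular and this conclusion holds. A good neuron with a simple head is nearly a sinusoid of the hidden group, in the plane maximizing $a_i^\top p_j$. Up to the error $1/d$, the rest of its weight lies in geometrically decaying harmonics. Both results are proved in Appendix C.

## 4. Feature Analysis

### 4.1. Retrieval of Unseen Classes

**Definition 4.1** (Recall@1). Draw $M\ge2$ new templates independently from $\mathcal N(0,\mathrm{Id})$. Draw one sample $x_l$ from each new class $l\in[M]$, and a second sample $x_0$ from class $1$. Define
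$$\mathrm{R@1}(M)=\mathbb P\big(|F(x_0)-F(x_1)|<|F(x_0)-F(x_l)|\text{ for all }l\ge2\big).$$
The probability includes the randomness of training.

To define the exponent, let $\theta\in(0,1)$ be the unique solution of
$$R(\theta):=\frac{\theta^2}{1-\theta^2}+\frac12\log(1-\theta^2)=\frac1\kappa.$$
On $p>0$, consider the densities $q_0(p)=e^{-p}$, $q_\pm(p)=(1\mp\theta)e^{-(1\mp\theta)p}$ and $\bar q=(q_++q_-)/2$. Set
$$I(\theta)=\tfrac12\mathrm{KL}(q_+\|\bar q)+\tfrac12\mathrm{KL}(q_-\|\bar q),\qquad\gamma(\kappa)=\kappa I(\theta),\qquad\gamma_*=\min\{\gamma(\kappa),\nu\}.$$

**Theorem 4.2** (Retrieval Exponent). *Under Assumptions 2.1–2.3, for every fixed $\delta>0$, the trained features satisfy*
$$\mathrm{R@1}(M)\to\begin{cases}1&\text{if }\log M\le d^{\gamma_*-\delta},\\0&\text{if }\log M\ge d^{\gamma_*+\delta}.\end{cases}$$

The proof is in Appendix E. Since $R$ is the average of $\mathrm{KL}(q_\pm\|q_0)$, we have $R-I=\mathrm{KL}(\bar q\|q_0)>0$, and so $0<\gamma<1$. When $N$ is proportional to $d$, the transition is therefore at
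$$\log\log M=K\,I(\theta)+o(\log d).$$

- As $\kappa\to0$, we have $I(\theta)\to\log2$. To leading order in the exponent, each training class then doubles the *logarithm* of the number of retrievable classes.
- As $\kappa\to\infty$, we have $R\sim\theta^2/2$ and $\mathrm{KL}(\bar q\|q_0)\le\chi^2(\bar q\|q_0)=2\theta^4/(1-4\theta^2)$. Hence $\gamma=1-O(1/\kappa)$.

The limiting exponent $1$ is optimal for all methods. Even given their relative shift, two samples of a class have mutual information $O(ds^4)$. Fano's inequality then rules out reliable retrieval when $\log M\ge d$.

The next two results are proved in Appendix F.

**Proposition 4.3** (Untrained Features). *Let $F$ be any random feature map, independent of the unseen data, such that $F\circ O$ has the law of $F$ for every orthogonal $O$. Then $\mathrm{R@1}(M)\le1/M+Cs^2$.*

This covers fully connected networks of any depth and width with an isotropic random first layer. It also covers distances induced by rotation-invariant kernels.

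**Proposition 4.4** (Training Classes). *For a fresh sample $x$ from a uniformly chosen training class $y$, the trained network satisfies $\arg\max_kf_k(x)=y$ w.h.p.*

### 4.2. Fourier Component Analysis

Theorem 4.2 rests on a count of the learned directions. The plane selected by a head $a$ has powers that look like independent draws from $q_{a_k}$. They carry $I(\theta)$ nats about each sign, which suggests that the heads select about $e^{KI(\theta)}=d^{\gamma+o(1)}$ planes. Appendix D proves this in the following form.

**Proposition 4.5** (Number of Learned Directions). *For every fixed $\delta>0$, the following hold w.h.p.*

1. *There is a subspace $U$ with $\dim U\le d^{\gamma_*+\delta}$ and $N^{-1}\sum_i\operatorname{dist}(w_i,U)^2=o(1)$.*
2. *There is a set $\mathcal G$ of good neurons with $N-|\mathcal G|\le s^{9/2}N$ such that*
$$\Sigma=\frac1N\sum_{i\in\mathcal G}w_iw_i^\top\quad\text{satisfies}\quad\|\Sigma\|\le d^{-\gamma_*+\delta}.$$

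The first part limits what the features can distinguish. The second makes feature distances concentrate strongly enough to exclude a very large number of wrong classes at once.

## 5. Conclusion

In this model, a classifier extracts the Fourier planes of a symmetry shared by its training classes. These planes transfer to independently drawn classes, although all class means are zero. We determined the exponent of the resulting retrieval capacity as a function of the number of training classes and the width. Logarithmically many classes bring this exponent arbitrarily close to the best possible value.

## A. Limitations and Future Work

The small head keeps the interaction between neurons weak. We do not treat trained heads or logits of constant size, and the formula for $\gamma$ is specific to sign heads and Gaussian templates. Constant signal amplitude and nonabelian groups are also left open.

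The transition is located at the scale of $\log\log M$, so factors $d^{o(1)}$ in $\log M$ are not resolved. The exponents $7$ and $70A$ are not optimized, and the resulting sample bound is far from practical. All results are asymptotic, and we report no experiments.

## B. Proof of Theorem 3.2

A union bound gives $\max p_{jk}\le2\log d$ with probability at least $1-K/d$. On this event, (1) implies
$$\mathbb E_g(v^\top gt_k)^2\le2|v|^2\log d.\tag{4}$$

We use Theorem 3.5(a) and inequality (2.1) of Krahmer et al. (2014). For a bounded set $\mathcal A$ of matrices and a standard Gaussian vector $t$, they give
$$\mathbb E\sup_{B\in\mathcal A}|Bt|\le C\sup_{B\in\mathcal A}\|B\|_F+C\int_0^\infty\sqrt{\log\mathsf N(\mathcal A,\|\cdot\|,u)}\,du,\tag{5}$$
where $\mathsf N$ is the covering number. The next lemma adapts their argument for circulant matrices.

**Lemma B.1.** *W.h.p., all weights $\omega_k(g)\in[0,1]$ with $\sum_k\mathbb E_g\omega_k(g)\le Ks\sqrt{2\log d}$ satisfy*
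$$\Big\|\sum_k\mathbb E_g[\omega_k(g)(gt_k)(gt_k)^\top]\Big\|\le C.$$

*Proof.* Put $n=\lceil|G|Ks\sqrt{2\log d}\rceil$ and $t=(t_1,\dots,t_K)$. For $\xi\in\mathbb R^{[K]\times G}$, let
$$B_\xi t=|G|^{-1/2}\sum_{k,g}\xi_{kg}\,gt_k.$$
For fixed $v$, the sum $\sum_{k,g}\omega_k(g)(v^\top gt_k)^2$ is at most the sum of the $n$ largest squares. The norm in the lemma is therefore at most $\sup|B_\xi t|^2$ over $n$-sparse unit vectors $\xi$.

Diagonalizing the action of $G$ gives $\|B_\xi\|_F\le|\xi|$ and
$$\|B_\xi\|\le\sqrt{K/|G|}\,\|\xi\|_*,\qquad\|\xi\|_*:=\max_{k,\chi}\Big|\sum_g\xi_{kg}\chi(g)\Big|\le\|\xi\|_1.$$
The vectors $\xi/\sqrt n$ lie in the $\ell_1$ unit ball. Each point of that ball is the mean of a random vector equal to zero or a signed basis vector. By Hoeffding's inequality, some average of $l$ copies is within $C\sqrt{\log d/l}$ of the point in $\|\cdot\|_*$. This is Maurey's argument, and it bounds the log covering number at radius $u\le1$ by $Cu^{-2}\log^2d$. Counting supports and using volume gives a second bound, $Cn\log(d/u)$.

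Use the second bound for $u<1/d$ and the first for $u\ge1/d$. The integral in (5) is then at most
$$C\sqrt{Kn/|G|}\,\log^2d\le Cs^{1/2}(\log d)^{13/4}=o(1).$$
Thus $\mathbb E\sup|B_\xi t|\le C$. The supremum is $o(1)$-Lipschitz in $t$, so Gaussian concentration finishes the proof. ∎

Let $\mathcal E$ be the intersection of this event with $\{\max p_{jk}\le2\log d\}$.

**Parts 1 and 2.** For $|w|\le1$,
$$De(w)=\sum_ka_k\mathbb E_g[\psi'(s\,w^\top gt_k)(gt_k)(gt_k)^\top].$$
By (4), Lemma B.1 applies to $\omega_k(g)=\min(s|w^\top gt_k|,1)$. Hence $\|De(w)\|\le C$.

A unit vector $v$ in the range of $\Pi$ has $|v^\top gt_k|\le2\sqrt{m\log d}$. Cauchy–Schwarz and (4) give
$$\|\Pi De(w)\|\le CKs\sqrt m(\log d)^{3/2}\le Cs^{7/8-5/14}=o(\tau^2).$$
Since $e(0)=0$, we also have $|e(w)|\le C$ and $|\Pi e(w)|=o(\tau^2)$. Both parts now follow from
$$D\bar e(u)=e(w)w^\top+De(w)(\mathrm{Id}-ww^\top),\qquad w=u/|u|.$$

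**Part 3.** Consider functions $\phi=\sum_\chi\hat\phi(\chi)\chi$ whose spectrum lies in the subgroup generated by $\{\chi_j:j\in S\}$. They form an algebra, on which the norm $\sum_\chi2^{|\chi|_S}|\hat\phi(\chi)|$ is submultiplicative.

For $w\in U_S$, the function $g\mapsto w^\top gt_k$ belongs to this algebra and has norm at most $2\sqrt{\log d}\,\|w\|_S$. Since $\psi$ is entire, $\psi(s\,w^\top gt_k)$ also belongs to it. Its norm is at most $Cs^2\log d$ if $\|w\|_S\le10$. For real $\phi$,
$$|P_j\mathbb E_g[\phi(g)gt_k]|=|\hat\phi(\chi_j)|\,|P_jt_k|.$$
Thus $e(w)\in U_S$. If $\|w\|_S\le10$, then $\|e(w)\|_S\le Cs(\log d)^{5/2}\le\tau^2$. ∎

## C. Proofs of Lemma 3.4 and Theorem 3.5

*Proof of Lemma 3.4.* Fix the head. The $\lambda_j$ are i.i.d. and have the form $Y+E$, with $E\sim\mathrm{Exp}(1)$ independent of $Y$. Their density at $x$ is
$$\mathbb E[e^{Y-x}\mathbf 1_{Y<x}]\le\mathbb P(\lambda_j>x).$$
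So the increasing map $x\mapsto-\log\mathbb P(\lambda_j>x)$ is $1$-Lipschitz. It sends the $\lambda_j$ to i.i.d. exponentials. Rényi's representation of exponential order statistics then gives $\lambda_{(l)}-\lambda_{(l+1)}\ge E_l/l$, with $E_l$ i.i.d. $\mathrm{Exp}(1)$.

The first gap is below $\tau$ with probability at most $\tau$. The first twenty gaps are all below $\tau$ with probability at most $20!\,\tau^{20}=O(s^5)$. Finally,
$$\mathbb P\Big(\sum_{l=20}^m\frac{E_l}l<4C_0\Big)\le e^{80C_0}\prod_{l=20}^m\frac l{l+20}=O(m^{-20})=O(s^5).\qquad∎$$

*Proof of Theorem 3.5.* Consider the equation
$$\dot u=Hu+\bar e(u).\tag{6}$$
Its direction $w=u/|u|$ solves $\dot w=V(w)$, where $V(w)=(\mathrm{Id}-ww^\top)(Hw+e(w))$. Realize the initial weight as $u_0/|u_0|$ with $u_0\sim\mathcal N(0,\mathrm{Id})$, and let $u$ be the solution starting at $u_0$.

We use an invariant cone, as in the theory of inertial manifolds (Mallet-Paret & Sell, 1988), and the thin-slab argument of Jin et al. (2017).

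**Step 1: An invariant cone.** Let $\Pi_0$ project onto the planes of $S$, let $\Pi_1$ project onto the other top $m$ planes, and let $\Pi_2$ project onto the rest. Put $\lambda=\min_{j\in S}\lambda_j$ and $[v]=\max_l|\Pi_lv|$. Then $[v]\le|v|\le2[v]$.

Let $\Delta$ be the difference of two solutions, and put $X_l=|\Pi_l\Delta|$. Regularity and Theorem 3.2 give the following bounds on right derivatives:
$$\begin{aligned}
\lambda X_0-2\tau^2[\Delta]\le\dot X_0&\le(\lambda+20\tau)X_0+2\tau^2[\Delta],\\
\dot X_1&\le(\lambda-\tau)X_1+2\tau^2[\Delta],\\
\dot X_2&\le(\lambda-4C_0)X_2+2C_0[\Delta].
\end{aligned}$$
Write $X_\perp=\max(X_1,X_2)$. Since $\tau\to0$, we obtain three facts.

- **(a)** Always $[\Delta(t)]\le e^{(\lambda+21\tau)t}[\Delta(0)]$.
- **(b)** While $X_0\ge X_\perp$, we have $\dot X_0\ge(\lambda-\tau/4)X_0$.
- **(c)** While $X_\perp\ge X_0$, we have $\dot X_\perp\le(\lambda-3\tau/4)X_\perp$.

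On the boundary $X_0=X_\perp>0$, the quantity $X_0$ grows strictly faster. The cone $\{X_0\ge X_\perp\}$ is therefore forward invariant.

**Step 2: Growth from a random start.** Put $\Lambda=e^{(\lambda-\tau/4)T}$ and condition on $(\mathrm{Id}-\Pi_0)u_0$. The difference of two possible initial values lies in the cone. If both solutions have norm at most $\Lambda/d$ at time $T$, then (b) shows that the initial values are within $2/d$ of each other. Such initial values have conditional probability at most $2/d$. Thus, with probability at least $1-3/d$,
$$|u(T)|\ge\Lambda/d,\qquad|u_0|\le d.\tag{7}$$

**Step 3: A comparison solution.** Consider solutions $v$ that start in the range of $\Pi_0$. By (b), the continuous map $v(0)\mapsto\Pi_0v(T)$ multiplies distances by at least $\Lambda$. It is injective and has closed image. Its image is open by invariance of domain, so it maps onto the range of $\Pi_0$.

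Choose $v$ with $\Pi_0v(T)=\Pi_0u(T)$. Unless $u=v$, their difference is outside the cone at time $T$, and hence at all earlier times. By (c) and (7),
$$\frac{|u(T)-v(T)|}{|u(T)|}\le2d^2e^{-\tau T/2}\le2d^{-3}.\tag{8}$$

Put $Y_0=|\Pi_0v|$ and $Y_1=\|(\mathrm{Id}-\Pi_0)v\|_S$. The solution $v$ stays in $U_S$. While $Y_1\le Y_0$, we have $\|v\|_S\le(2\sqrt{20}+1)Y_0\le10|v|$ and $|v|\le2Y_0$. Part 3 of Theorem 3.2 then gives
$$\dot Y_0\ge(\lambda-2\tau^2)Y_0,\qquad\dot Y_1\le(\lambda-\tau)Y_1+2\tau^2Y_0.$$
The ratio $Y_1/Y_0$ starts at zero, and its derivative is at most $2\tau^2-(\tau/2)Y_1/Y_0$. It therefore never exceeds $4\tau<1$. Hence $\bar w_i=v(T)/|v(T)|$ satisfies (3).

**Step 4: SGD follows the flow.** The head has zero sum. For either loss, this gives
$$-\nabla_{w_i}\ell=\alpha(a_{iy}+\varepsilon)\sigma'(w_i^\top x)x,\qquad|\varepsilon|\le CK\|f(x)\|_\infty\le CK\alpha N(1+|x|),$$
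whatever the other weights are. For a unit vector $w$, normalizing $w+\zeta$ gives $w+(\mathrm{Id}-ww^\top)\zeta+O(|\zeta|^2)$. By (2), the iterates of our neuron therefore satisfy
$$w^{n+1}=w^n+hV(w^n)+h\xi_n+r_n.$$
Here the $\xi_n$ are martingale differences with $\mathbb E|\xi_n|^2\le d^2$, and $\mathbb E|r_n|\le d^2h(h+\alpha N)$. The size and the Lipschitz constant of $V$ on the sphere are at most $d$.

Put $D=d^{-70A/3}$. Divide $[0,T]$ into blocks of whole steps with durations between $D$ and $4D$. Let $\epsilon_l$ be the distance, at the end of block $l$, between SGD and the $V$-flow started from the block's first iterate. Within a block, both move by $O(dD)$ in expectation. Hence
$$\mathbb E\epsilon_l\le Cd^2\big(D^2+\sqrt{hD}+D(h+\alpha N)\big)\le Cd^2D^2.$$
There are at most $T/D$ blocks, and $T=d^{o(1)}$. So $\sum_l\epsilon_l\le d^4D$ with probability at least $1-1/d$.

We now lift the iterates to (6). Start from $\tilde u_0=u_0$, and let $\Psi_l$ be the flow map of (6) over block $l$. Define $\tilde u_{l+1}$ to have the direction of the SGD iterate at the end of that block and the length of $\Psi_l(\tilde u_l)$. Then
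$$[\tilde u_{l+1}-\Psi_l(\tilde u_l)]\le2\epsilon_l[\Psi_l(\tilde u_l)].$$
Induction using (a), applied also to the difference from the zero solution, shows that the final vector $\tilde u$ satisfies
$$[\tilde u-u(T)]\le e^{(\lambda+21\tau)T}|u_0|\Big(\prod_l(1+2\epsilon_l)-1\Big).$$
By (7),
$$\frac{|\tilde u-u(T)|}{|u(T)|}\le8d^{\,6+85A/4-70A/3}\le d^{-2}.$$
Together with (8), this gives $|w_i-\bar w_i|\le1/d$. ∎

## D. Proof of Proposition 4.5

We use change-of-measure and counting arguments from rate-distortion theory (Cover & Thomas, 2006). It suffices to prove the proposition with $4\delta$ in place of $\delta$, for small $\delta$. Define
$$L(a,p)=\sum_k\log\frac{q_{a_k}(p_k)}{q_0(p_k)}=\theta a^\top p+\frac K2\log(1-\theta^2),\qquad\iota(a,p)=\sum_k\log\frac{q_{a_k}(p_k)}{\bar q(p_k)}.$$
Ranking planes by $\lambda_j$ is the same as ranking them by $L(a,p_j)$. Call plane $j$ *typical for $a$* if
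$$L(a,p_j)\ge(1-\delta)\log d,\qquad|\iota(a,p_j)-\gamma\log d|\le\delta\log d.$$
Call a head typical if its top twenty planes are typical for it.

**Lemma D.1.** *A head is typical with probability at least $1-d^{-c}$, for some $c=c(\delta)>0$.*

*Proof.* Fix $a$ and let $Q=\bigotimes_kq_{a_k}$. Under $Q$, the mean of $L$ is $KR=(1+o(1))\log d$, and the mean of $\iota$ is $KI=(\gamma+o(1))\log d$. The summands of $\iota$ are independent and have exponential moments near zero. So for some $\delta'\in(0,\delta)$,
$$Q(|\iota-\gamma\log d|>\delta\log d)\le d^{-2\delta'}.$$
The true law of $p_j$ has density $e^{-L}$ with respect to $Q$. A given plane is thus atypical and has $L\ge(1-\delta')\log d$ with probability at most $d^{-1-\delta'}$. With probability at least $1-d^{-\delta'}$, there is no such plane.

It remains to show that twenty planes reach this level. The variable $a^\top p_j$ is a sum of $K/2$ i.i.d. Laplace variables. By Cramér's theorem, $L/K$ has an upper-tail rate function that is strictly increasing near $R$. Its value at $R$ is $R$, since $Q$ is the corresponding exponential tilt. Hence
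$$\mathbb P(L\ge(1-\delta')\log d)\ge d^{-1+c'}$$
for some $c'>0$. The number of planes reaching this level is binomial with mean at least $d^{c'}/2$. Chebyshev's inequality completes the proof. ∎

**Part 1.** The difference $L-\iota=\sum_k\log(\bar q/q_0)(p_k)$ does not depend on $a$, and $\mathbb Ee^{L-\iota}=1$. Every plane that is typical for some head lies in
$$\mathcal B=\{j:(L-\iota)(p_j)\ge(1-\gamma-2\delta)\log d\}.$$
Markov's inequality gives $\mathbb E|\mathcal B|\le d^{\gamma+2\delta}$. So these planes span at most $d^{\gamma+3\delta}$ dimensions w.h.p.

By Lemma 3.4, Theorem 3.5 and Lemma D.1, a fraction $1-o(1)$ of the neurons are good and have typical heads w.h.p. Each of them is within $5\tau$ of this span. This proves part 1 if $\gamma\le\nu$. If $\nu<\gamma$, take $U$ to be the span of the $w_i$.

**Part 2.** For fixed $p$, the average of $e^{\iota(a,p)}$ over all $2^K$ sign vectors is $1$. At least a fraction $1/(K+1)$ of these vectors have zero sum. Therefore, for any fixed templates and any $j$,
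$$\mathbb P_a(j\text{ is typical for }a)\le(K+1)d^{-\gamma+\delta}.\tag{9}$$

For a regular head $a_i$, put $S_i=S(a_i)$ and $\mathcal H_i=\{j:|\chi_j|_{S_i}\le\log_2d\}$. Say that two distinct neurons *collide* if their heads are regular and typical and their sets $\mathcal H_i$ intersect. There are two cases.

First, $S_i$ and $S_{i'}$ may intersect. Condition on the templates and $a_i$, and apply (9) to $a_{i'}$. A collision of this kind has probability at most $20(K+1)d^{-\gamma+\delta}$.

Second, they may be disjoint. The rows $p_j$ are exchangeable. So, given regularity, disjointness and the two sizes, $(S_i,S_{i'})$ is a uniformly random pair of disjoint sets. List each set in random order. A collision gives a relation
$$\prod_{j\in S_i\cup S_{i'}}\chi_j^{l_j}=1,$$
with integers $|l_j|\le\log_2d$ that are not all zero. Fix the exponents, and condition on all the characters except one with nonzero exponent $l$. An equation $\chi^l=\chi'$ has at most $|l|^r$ solutions. This case therefore has probability at most $(2\log_2d+1)^{40+r}/(d/2-40)$.

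In total, two neurons collide with probability at most $d^{-\gamma+2\delta}$. Let $\mathcal G$ consist of the good neurons with typical heads that collide with at most $Nd^{-\gamma+3\delta}$ others. Then
$$\mathbb P(\mathcal E\cap\{i\notin\mathcal G\})\le Cs^5+4/d+d^{-c}+d^{-\delta}=O(s^5).$$
By Markov's inequality, $N-|\mathcal G|\le s^{9/2}N$ w.h.p.

For $i\in\mathcal G$, project $w_i$ onto the planes of $\mathcal H_i$. By (3), this changes it by at most $2/d$. Projected vectors of neurons that do not collide are orthogonal. Their Gram matrix thus has absolute row sums at most $1+Nd^{-\gamma+3\delta}$. Consequently,
$$\|\Sigma\|^{1/2}\le(N^{-1}+d^{-\gamma+3\delta})^{1/2}+2/d,$$
and $\|\Sigma\|\le d^{-\gamma_*+4\delta}$. ∎

## E. Proof of Theorem 4.2

We may assume $\delta<\gamma_*$. Work on the event of Proposition 4.5 with $\delta/2$ in place of $\delta$. Define
$$\mathcal D(x,x')=\frac1N\sum_i\big(\sigma(w_i^\top x)-\sigma(w_i^\top x')\big)^2,$$
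and let $\mathcal D_{\mathcal G}$ be the same expression with the sum restricted to $\mathcal G$.

**Mean distances.** Condition on the network and on the relative shift $g$ between $x_0$ and $x_1$, which is uniform on $G$. The samples are then jointly Gaussian, each with covariance $(1+s^2)\mathrm{Id}$. Distinct classes are independent, and $\mathbb E[x_1x_0^\top]=s^2g$.

Let $m_0$ be the conditional mean of $\mathcal D_{\mathcal G}(x_0,x_l)$ for $l\ge2$. Then $m_0=2\operatorname{Var}\sigma(Z)+o(1)$, which is bounded away from zero. Let $m_1(g)$ be the corresponding mean for $l=1$.

Put $\rho=s^2/(1+s^2)$, and let $b_n$ be the orthonormal Hermite coefficients of $u\mapsto\sigma(\sqrt{1+s^2}\,u)$. We have $\sum_nb_n^2\le C$ and $b_2^2\to2c_2^2$. Mehler's formula gives
$$m_0-m_1(g)=\frac2N\sum_{i\in\mathcal G}\Big[b_1^2\rho\,w_i^\top gw_i+b_2^2\rho^2(w_i^\top gw_i)^2\Big]+O(\rho^3).\tag{10}$$

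Put $\pi_j=\operatorname{tr}(P_j\Sigma)$, so that $\pi_j\le2\|\Sigma\|$ and $\sum_j\pi_j\le1$. The linear average in (10) is
$$\frac1N\sum_{i\in\mathcal G}w_i^\top gw_i=\sum_j\pi_j\cos\varphi_j(g).$$
Its mean square over $g$ is at most $\|\Sigma\|$, so it is $o_{\mathbb P}(s^4)$.

Let $j(i)$ be the top plane of neuron $i$. A fraction $1-O_{\mathbb P}(\tau)$ of the neurons lie in $\mathcal G$ and have simple heads. For these,
$$(w_i^\top gw_i)^2=\tfrac12+\tfrac12\cos2\varphi_{j(i)}(g)+O(\tau).$$
At most $2N\pi_j$ of them have $j(i)=j$. Since $|G|$ is odd, squaring permutes the nontrivial characters. The functions $\cos2\varphi_j$ are therefore orthogonal with mean zero, and the averaged cosine term has mean square $O(\|\Sigma\|)$. Substituting into (10),
$$m_0-m_1(g)=(2c_2^2+o_{\mathbb P}(1))\,s^4.\tag{11}$$

**Success.** The quantity $\mathcal D_{\mathcal G}(x_0,x_l)^{1/2}$ is a $C\|\Sigma\|^{1/2}$-Lipschitz function of standard Gaussian variables. By the Gaussian Poincaré inequality, its mean is within $C\|\Sigma\|^{1/2}=o(s^4)$ of its root mean square. Gaussian concentration then shows that $\mathcal D_{\mathcal G}(x_0,x_l)$ differs from its conditional mean by more than $c_2^2s^4/2$ with probability at most
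$$2\exp(-cs^8/\|\Sigma\|)\le2\exp(-d^{\gamma_*-\delta/2-o(1)}).\tag{12}$$
If $\log M\le d^{\gamma_*-\delta}$, a union bound excludes all these deviations w.h.p.

The neurons outside $\mathcal G$ can only increase the distances to wrong classes. They add $O_{\mathbb P}(s^{9/2})$ to $\mathcal D(x_0,x_1)$. By (11), $x_1$ is the unique nearest neighbor w.h.p.

**Failure.** By (11) and (12), $\mathcal D(x_0,x_1)\ge m_0-o_{\mathbb P}(1)$. It suffices to find a wrong class at distance $o_{\mathbb P}(1)$.

Let $\Pi$ project onto the subspace $U$ of Proposition 4.5, and put $n=\dim U\le d^{\gamma_*+\delta/2}$. We have $|\Pi x_0|^2\le n\log d$ w.h.p. Given such an $x_0$, the events
$$|\Pi(x_l-x_0)|\le1/d,\qquad l\ge2,$$
are independent. Bounding the Gaussian density from below on a ball of radius $1/d$ shows that each has probability at least $e^{-Cn\log d}$. If $\log M\ge d^{\gamma_*+\delta}$, one of them occurs w.h.p.

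Let $l$ be the first such index. It depends only on components in $U$, so $(\mathrm{Id}-\Pi)(x_l-x_0)$ is still a centered Gaussian with covariance $2(1+s^2)(\mathrm{Id}-\Pi)$. Since $\sigma$ is Lipschitz, the conditional mean of $\mathcal D(x_0,x_l)$ is at most
$$\frac C{d^2}+\frac CN\sum_i\operatorname{dist}(w_i,U)^2=o(1).$$
Thus $x_l$ is strictly closer to the query than $x_1$ w.h.p. ∎

## F. Proofs of Propositions 4.3 and 4.4

*Proof of Proposition 4.3.* Applying a common independent Haar orthogonal matrix to all samples does not change recall@1. If the samples were all independent, recall@1 would be at most $1/M$. It thus suffices to show that the rotated pair $(x_0,x_1)$ is within $Cs^2$ of an independent pair in total variation.

Rescale to unit variance, so that $x_1=\rho gx_0+\sqrt{1-\rho^2}\,\xi$. Compare this with $x_1'=\rho\xi'+\sqrt{1-\rho^2}\,\xi$, where $\xi,\xi'$ are independent standard Gaussian vectors. Let $u$ be the signed component of $gx_0$ along $x_0$, and let $v$ be the length of its orthogonal component. Define $u',v'$ in the same way from $\xi'$.

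Condition on $x_0,g,\xi'$. A rotation fixing $x_0$ aligns the two orthogonal components without changing the law of the Haar-rotated pair. Comparing two Gaussians with equal covariance, we find that the total variation distance is at most
$$C\rho\,\mathbb E(|u-u'|+|v-v'|).$$
Orthogonality of characters gives
$$\mathbb Eu^2=\tfrac12\mathbb E\Big[\sum_j|P_jx_0|^4/|x_0|^2\Big]\le C.$$
Also $\mathbb E|u'|\le1$ and $|v-|x_0||\le|u|$. Both $|x_0|$ and $v'$ are within $O(1)$ of $\sqrt d$ in $L^1$. The distance is therefore $O(\rho)=O(s^2)$. ∎

*Proof of Proposition 4.4.* Take $\mathcal G$ as in Appendix E, so that $\|\Sigma\|\le d^{-c}$. Put $\tilde p_{jk}=\min(p_{jk},2\log d)$ and
$$\Gamma_{ky}=\frac1N\sum_ia_{ik}\tilde p_{j(i),y}.$$
We first show that, uniformly in $k$,
$$\frac{f_k(x)}{\alpha N}=c_2s^2\big(\Gamma_{ky}+o_{\mathbb P}(1)\big).\tag{13}$$

Write $x=sgt_y+z$. By (4), the neurons outside $\mathcal G$ contribute $O_{\mathbb P}(s^{9/2})$, uniformly in $k$. The remaining sum is $C\|\Sigma\|^{1/2}$-Lipschitz in $z$. We may thus replace it by its mean $N^{-1}\sum_{i\in\mathcal G}a_{ik}\tilde\sigma(su_i)$, where $u_i=w_i^\top gt_y$. By (3), $|u_i|\le C\sqrt{\log d}$, so
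$$\tilde\sigma(su_i)=c_0+c_1su_i+c_2s^2u_i^2+o(s^2).$$
We treat the three terms in turn.

- The constant term is $O(s^{9/2})$ plus a multiple of $N^{-1}\sum_{i\le N}a_{ik}$, which has mean square $1/N$.
- The vector $N^{-1}\sum_{i\in\mathcal G}a_{ik}w_i$ has norm at most $\|\Sigma\|^{1/2}$. By (4), the linear term has mean square $O(\|\Sigma\|\log d)$ over $g$.
- For a simple head, $u_i^2=p_{j(i),y}\big(1+\cos(2\varphi_{j(i)}(g)+\phi_i)\big)+O(\tau\log d)$, with a phase $\phi_i$ independent of $g$. As in Appendix E, the averaged cosine terms have mean square $O(\|\Sigma\|\log^2d)$. The other neurons change the average of $a_{ik}u_i^2$, or $\Gamma_{ky}$, by $O_{\mathbb P}(\tau\log d)=o_{\mathbb P}(1)$.

Each error is either bounded uniformly in $k$ or has polynomially small mean square. A union bound proves (13).

Next we evaluate $\Gamma_{ky}$. Write $j(a)$ for the top plane of a head $a$. Given the templates, $\Gamma_{ky}$ has variance $O(N^{-1}\log^2d)$ and mean $\bar\Gamma_{ky}=\mathbb E_a[a_k\tilde p_{j(a),y}]$.

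Resampling the row $p_j$ affects only the heads whose top plane is $j$ before or after the change. The Efron–Stein inequality therefore gives
$$\operatorname{Var}\bar\Gamma_{ky}\le C\log^2d\;\mathbb E\sum_j\mathbb P_a(j(a)=j)^2=C\log^2d\;\mathbb P(j(a)=j(a')),$$
where $a,a'$ are independent heads. This is polynomially small by Lemma D.1 and (9). Thus $\max_{k,y}|\Gamma_{ky}-\mathbb E\Gamma_{ky}|=o_{\mathbb P}(1)$.

With probability at least $1-d^{-c}$, no power is truncated and the head is typical, so that $\theta\lambda_{(1)}\ge(1-\delta)\log d$. Symmetry between the classes then gives $\mathbb E\Gamma_{yy}\ge c'>0$. Since the heads have zero sum, it also gives $\mathbb E\Gamma_{ky}=-\mathbb E\Gamma_{yy}/(K-1)$ for $k\ne y$. By (13), the largest output is $f_y(x)$ w.h.p. ∎
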